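\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,microtype,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\setcitestyle{authoryear,round,semicolon,aysep={}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\us}{\underline s}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\len}{len}

\title{\bfseries The Statistical Price of Untying a Looped Network}
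\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known worst-case risk advantage of looped networks comes from storing many
digits in a few real coefficients, and it disappears when storage is measured
in bits. We ask whether sharing parameters across depth can reduce risk with
stable updates and ordinary precision. We study residual networks of depth $T$
whose updates have size $1/T$ and are sums of $s$-smooth functions of $k$
coordinates. For $s>1$ and $s\ne k/2$, we determine the minimax risk up to
constants, jointly in the sample size $n$ and the depth. With a shared update,
it is $n^{-2s/(2s+k)}$ at every depth. Untying the updates costs nothing if
$s<k/2$. If $s>k/2$, it multiplies the risk by $T^{(2s-k)/(2s+k)}$ until the
risk saturates at $n^{-(2s+1)/(2s+k+2)}$, a rate that does not involve the
ambient dimension. The same factor separates the two methods on a common
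target. For $T$ up to a power of $n$, there is a looped target on which untied
least squares pays this factor even when an oracle selects its depth and
widths. Under a common parameter budget, an untied stack of equal-width layers
needs order $T$ times as many coefficients as a loop with logarithmic
precision.
\end{abstract}

\section{Introduction}

A looped network applies one trained update several times, while an untied
network trains a new update for each layer. Looping is used in Universal
Transformers \citep{dehghani} and recurrent-depth language models
\citep{geiping}. It saves storage, and it is natural to expect that it also
saves data, because every layer contributes evidence about the same unknown
function.

\citet{tsa} gave the first comparison of statistical risk under a common
parameter budget. They showed that a loop with a fixed number of real
coefficients is nearly minimax over a H\"older ball, whereas an untied network
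with that number of coefficients is not uniformly consistent. Their loop reads
a table from the digits of its coefficients, so the required precision grows
polynomially with the sample size. When the budget counts bits, the two
families have the same worst-case risk order
\citep[Proposition~4.5]{tsb}. These results leave open whether sharing improves
a rate of convergence when the network is stable, its precision is moderate,
and its competitor is as large as it wishes.

We answer this question for residual networks with smooth low-dimensional
updates. Each of $T$ layers has the form $z\mapsto z+v_t(z)/T$, and $v_t$ is a
sum of $s$-smooth functions of $k$ coordinates. The factor $1/T$ is the scaling
that leads to neural differential equations \citep{chen}. It keeps the
sensitivity of the network to its input and updates bounded at every depth, so
digits cannot be extracted. The restriction to $k$ coordinates is the
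structure through which compositional models avoid the curse of dimensionality
\citep{sh}. The network is looped when $v_1=\cdots=v_T$.

\paragraph{Main finding.}
Write
\begin{equation}\label{eq:rates}
 a=\frac{2s}{k},\qquad r_n=n^{-a/(a+1)},\qquad T_n^*=n^{1/(2s+k+2)} .
\end{equation}
Let $R_L^*(n,T)$ and $R_U^*(n,T)$ be the minimax squared Hellinger risks of the
looped and untied models. Theorem~\ref{thm:minimax} gives
\[
 R_L^*(n,T)\asymp r_n,\qquad
 R_U^*(n,T)\asymp
 \begin{cases}
 r_n,& a<1,\\[2pt]
 r_n\,(T\wedge T_n^*)^{(a-1)/(a+1)},& a>1,
 \end{cases}
\]
with constants independent of $n$ and $T$. Thus sharing has no effect on the
rate when $s<k/2$ and has a polynomial effect when $s>k/2$. The effect stops
growing at depth $T_n^*$, where the untied risk reaches
$n^{-(2s+1)/(2s+k+2)}$. This is the classical rate for smoothness $s+1/2$ in
dimension $k+1$. Unlimited untied depth therefore adds one dimension and half
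a derivative, whatever the dimensions of the input and the state. For twice
differentiable additive updates, the looped rate is $n^{-4/5}$. The untied rate
is $T^{3/5}n^{-4/5}$ up to depth $n^{1/7}$ and $n^{-5/7}$ afterwards.

These risks refer to two different target classes. One might hope that an
untied network, with its depth and widths chosen well, recovers the faster rate
whenever the target is looped. Theorem~\ref{thm:tuned} shows that least squares
does not. For $a>1$ and $T$ up to a fixed power of $n$, there is one looped
target at which the untied fits of all depths up to $n$ and all widths
simultaneously have error of order at least $r_nT^{(a-1)/(a+1)}$. Small
architectures cannot represent this target, and the others fit too much noise.
No parameter budget is imposed.

When a budget $B$ is imposed, the separation extends to every fitting rule.
On the class of looped targets, Theorem~\ref{thm:budget} identifies the best
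achievable risks as
\[
 r_n+B^{-a}\quad\text{for loops},\qquad
 r_n+(B/T)^{-a}\quad\text{for untied stacks of equal-width layers},
\]
for $T$ up to a fixed power of $B$. Copying the shared update into $T$ separate
layers is thus optimal in order, and the loop needs only $O(\log B)$ bits per
coefficient and state coordinate.

\paragraph{Relation to existing work.}
The closest comparisons of looped and untied networks are those of
\citet{tsa,tsb} and the approximation frontiers of \citet{liang}. They treat
full H\"older or Lipschitz balls with ReLU updates and rely on digit extraction.
We use the likelihood models and the budgeted benchmark of \citet{tsa}, with
different target classes and a different source of gain.

Rates for compositions of low-dimensional smooth functions are known at fixed
depth \citep{hm,sh}. At fixed depth our two models have the same rate, so those
results do not distinguish them. Covering each layer separately, as in the
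general bound of \citet{sonoda}, gives entropy $T\epsilon^{-k/s}$ for our untied
class. The correct factor is a smaller power of $T$, and it saturates.
Generalization bounds for residual networks and flows are given by \citet{emw}
and \citet{marion}. \citet{marzouk} obtain nonparametric upper bounds by
treating time as another smooth coordinate; we assume no regularity across
layers. The preprint \citet{paths} compares the bit costs of storing the
endpoint of a flow and its whole path. We know of no earlier minimax rate for
low-dimensional compositions that is sharp in both sample size and depth.

Several ingredients of the proofs have classical sources. The square-root gain
in the entropy bound is Maurey's sampling argument \citep{pisier}, which has the
same role for convex hulls and shallow networks \citep{bp,sx}. We combine it
with multilevel and unbiased simulation \citep{giles,rg}, in the spirit of
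randomized solvers for differential equations \citep{heinrich}. Short pieces
of a network are handled by Butcher-type expansions \citep{butcher} and
hyperbolic crosses \citep{dtu}. The depth separation uses the linearization idea
of \citet{bony}, and the fact that ridge functions occupy few Fourier
directions, as in \citet{es}. The passage from fitted noise to prediction error
follows \citet{bm}, \citet{chatterjee} and \citet{tsb}.

\paragraph{Organization.}
Section~\ref{sec:setting} defines the networks and likelihood models.
Section~\ref{sec:complexity} states the entropy theorem and the depth
separation. Section~\ref{sec:risk} derives the three risk comparisons, and
Section~\ref{sec:discussion} discusses their scope. All proofs are in
Appendices~\ref{app:tools}--\ref{app:depth}.

\section{Looped estimation with stable residual updates}\label{sec:setting}

\paragraph{Notation.}
Fix $s>1$, an interaction order $k\ge1$, an input dimension $d\ge k+1$ and a
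state dimension $q\ge k+2$. Fix also radii $H,R>0$, for targets and fitted
networks respectively, and an exponent
\begin{equation}\label{eq:gamma}
 0<\gamma<\frac{s-1}{2sk}.
\end{equation}
Put $\us=\lceil s\rceil-1$. The H\"older norm $\|g\|_s$ is the largest of the
uniform norms of the partial derivatives of $g$ through order $\us$ and the
$(s-\us)$-H\"older seminorms of those of order $\us$. The norm $\|\cdot\|_2$ is
taken under the uniform law $\mu$ on $[0,1]^d$. Covering numbers are denoted by
$\cN$. Requiring the centers to belong to the covered class at most doubles the
radius.

Constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$, $\asymp$ and
$O(\cdot)$, may depend on $s,k,d,q,H,R,\gamma$ and the likelihood model. They
never depend on sample size, depth, width, budget or target.

\subsection{Looped and untied representations}

A \emph{field} is a collection $v=(v_S)$ indexed by the $k$-element subsets $S$
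of $\{1,\ldots,q\}$, where each $v_S:\R^k\to\R^q$ has period one in every
variable. We write
\[
 v(z)=\sum_S v_S(z_S),\qquad \|v\|_s=\max_S\|v_S\|_s .
\]
Periodicity lets us parameterize fields by Fourier coefficients. A field has
\emph{width at most} $J$ if each $v_S$ is a trigonometric polynomial of degree
at most $J$ in every variable. It then has $q\binom qk(2J+1)^k$ real
coefficients and is a one-hidden-layer network with sinusoidal units. The value
$J=\infty$ imposes no restriction. For $k=1$, a field is a Kolmogorov--Arnold
layer \citep{kan}.

\begin{definition}[Looped and untied classes]\label{def:classes}
The untied class $\cF_U(T,H)$ consists of the functions on $[0,1]^d$ of the form
\begin{equation}\label{eq:network}
 f=O\circ(\id+v_T/T)\circ\cdots\circ(\id+v_1/T)\circ E,\qquad \|v_t\|_s\le H,
\end{equation}
where $E:\R^d\to\R^q$ and $O:\R^q\to\R$ are affine with coefficients in
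$[-1,1]$. The looped class $\cF_L(T,H)$ is the subclass with
$v_1=\cdots=v_T$.
\end{definition}

\begin{definition}[Untied architecture]\label{def:arch}
An architecture $\lambda=(m,R',J_1,\ldots,J_m)$ specifies a depth $m$, a radius
$0<R'\le R$ and widths $J_t\in\{0,1,\ldots,\infty\}$. Its sieve
$\cF_U(\lambda)$ consists of the networks in $\cF_U(m,R')$ whose $t$th field has
width at most $J_t$.
\end{definition}

All these functions are bounded and Lipschitz, uniformly in the depth.

\subsection{Likelihood models and risk}

We observe $n$ independent draws from $\mathbb P_f$ in one of the four models
of \citet{tsa}. In three of them, $X\sim\mu$ and the response is Gaussian with
mean $f(X)$, Laplace with location $f(X)$, or Bernoulli with logit $f(X)$; scale
parameters are known. In the energy-based model, $X$ has density proportional
to $e^{f}$ on $[0,1]^d$.

Let $\mathsf d(f,g)=\|f-g\|_2$ in the first three models and
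$\mathsf d(f,g)=\inf_{c\in\R}\|f-g-c\|_2$ in the fourth. For uniformly bounded
functions, the squared Hellinger distance and the Kullback--Leibler divergence
satisfy
\begin{equation}\label{eq:metric}
 h^2(\mathbb P_f,\mathbb P_g)\asymp\mathsf d(f,g)^2,\qquad
 \operatorname{KL}(\mathbb P_f\Vert\mathbb P_g)\lesssim\mathsf d(f,g)^2 .
\end{equation}
The maximum likelihood estimator $\widehat f$ over a finite, uniformly bounded
class $\mathcal C$ satisfies
\begin{equation}\label{eq:finite}
 \E_f\,h^2(\mathbb P_f,\mathbb P_{\widehat f})
 \lesssim\min_{g\in\mathcal C}\|f-g\|_2^2+\frac{\log(2|\mathcal C|)}{n}.
\end{equation}
These facts follow from Proposition~3.2 and Corollary~2.4 of \citet{tsa}, the
latter based on \citet{ws}. For $j\in\{L,U\}$, define
\[
 R_j^*(n,T)=\inf_{\widehat P}\sup_{f\in\cF_j(T,H)}\E_f\,h^2(\mathbb P_f,\widehat P),
\]
where the infimum is over all estimators of the distribution.

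\section{Complexity of the looped and untied classes}\label{sec:complexity}

The risk comparisons rest on two deterministic results. The first measures the
size of the untied class. The second shows that an untied network needs order
$T$ wide layers to imitate a loop of depth $T$.

\subsection{Metric entropy at every depth}

\begin{theorem}[Entropy of residual compositions]\label{thm:entropy}
For all $T\ge1$ and all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:entL}
 \log\cN(\epsilon,\cF_L(T,H),\|\cdot\|_2)\asymp\epsilon^{-k/s}.
\end{equation}
If $a\ne1$, then
\begin{equation}\label{eq:entU}
 \log\cN(\epsilon,\cF_U(T,H),\|\cdot\|_2)\asymp
 \epsilon^{-k/s}\bigl\{T\wedge\epsilon^{-2/(2s+1)}\bigr\}^{(1-1/a)_+}.
\end{equation}
If $a=1$, the untied entropy lies between $c\epsilon^{-2}$ and
$C\epsilon^{-2}\log^3(1/\epsilon)$. The looped upper bound also holds in the
uniform norm. The untied upper bounds hold in $L^2(Q)$, uniformly over
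probability measures $Q$ on $[0,1]^d$.
\end{theorem}

\noindent\textbf{How depth adds a dimension.}
At frequency $K$, a field has order $K^k$ free coefficients and amplitude
$K^{-s}$. Once earlier layers have moved the state by a wavelength $1/K$, the
same field produces a nearly orthogonal function of the input. The state
travels a bounded distance, so the layers form at most order $M=K\wedge T$
distinguishable groups. An untied network chooses coefficients for each group
separately. This gives $MK^k$ degrees of freedom at accuracy
$K^{-s}M^{-1/2}$, which is \eqref{eq:entU} for $a>1$.

The harder part is to show that interactions among arbitrarily many nonlinear
layers create nothing further. Appendix~\ref{app:entropy} does this with a
random description of the network. It subdivides the layers along a random
binary tree and reweights the refinements so that their errors nearly cancel.

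\subsection{Approximation of a loop by untied networks}

The next result allows arbitrary depth and unequal step sizes. Consider
\begin{equation}\label{eq:general}
 g=O\circ(\id+u_m)\circ\cdots\circ(\id+u_1)\circ E,\qquad
 \sum_{t=1}^m\|u_t\|_s\le R,
\end{equation}
with fields $u_t$ and endpoints as in Definition~\ref{def:classes}. Every
member of $\cF_U(m,R)$ has this form.

\begin{theorem}[Depth separation]\label{thm:depth}
There are constants $c_0,c_1,c_2\in(0,1)$ and $K_0\ge1$ with the following
property. For integers $K\ge K_0$ and $1\le T\le K^\gamma$, there is a target
$f_{K,T}\in\cF_L(T,H)$ with $\|f_{K,T}\|_2^2\lesssim K^{-2s}/T$. Call a layer of
\eqref{eq:general} \emph{wide} if its width exceeds $c_0K$. If $g$ has at most
$c_1T$ wide layers, or the norms $\|u_t\|_s$ of its wide layers sum to at most
$c_1$, then
\[
 \mathsf d(f_{K,T},g)^2\ge c_2K^{-2s}/T .
\]
\end{theorem}

The target is an average of $T$ plane waves in different directions. The loop
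produces them by applying one oscillating function while it shears the state.
In a small window, a wide untied layer can reproduce only a bounded number of
these directions. Narrow layers reproduce none, however many there are.

\section{Risk with and without a parameter budget}\label{sec:risk}

\subsection{Main result: the minimax price of untying}

\begin{theorem}[Minimax risk at every depth]\label{thm:minimax}
Fix any of the four likelihood models. For all sufficiently large $n$ and all
$T\ge1$, $R_L^*(n,T)\asymp r_n$. If $a\ne1$, then
\begin{equation}\label{eq:minimax}
 R_U^*(n,T)\asymp r_n\,(T\wedge T_n^*)^{(a-1)_+/(a+1)} .
\end{equation}
If $a=1$, then $r_n\lesssim R_U^*(n,T)\lesssim r_n\log^{3/2}n$. Each upper bound
is attained by maximum likelihood over a finite subset of the corresponding
class.
\end{theorem}

Because the constants are uniform in $T$, the theorem extends to continuous
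depth. Define $\cF_U(\infty,H)$ by replacing the composition of updates in
\eqref{eq:network} with the time-one map of $\dot z=v_t(z)$, where $v_t$ is
measurable in $t$ and $\|v_t\|_s\le H$. Define $\cF_L(\infty,H)$ by requiring
$v_t$ to be constant in time.

\begin{corollary}[Neural differential equations]\label{cor:ode}
Theorems~\ref{thm:entropy} and~\ref{thm:minimax} hold for $T=\infty$. In
particular, if $s>k/2$, the minimax risk has order $n^{-2s/(2s+k)}$ for
autonomous flows and $n^{-(2s+1)/(2s+k+2)}$ for time-dependent flows.
\end{corollary}

\subsection{Separation on a common target}

The untied class contains the looped class. Without a budget, a separation on
looped targets must therefore refer to a fitting rule. We take least squares in
Gaussian regression, which is maximum likelihood. For an architecture
$\lambda$, let $\widehat f_\lambda$ be any member of $\cF_U(\lambda)$ whose
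average squared residual is within $1/n$ of the infimum over that sieve.

\begin{theorem}[Tuning cannot replace sharing]\label{thm:tuned}
Consider Gaussian regression with $a>1$, and let $n$ be sufficiently large.

\emph{(i) Looped fit.} For every $T$, least squares over $\cF_L(T,H)$ satisfies
$\E_f\|\widehat f-f\|_2^2\lesssim r_n$, uniformly over $f\in\cF_L(T,H)$.

\emph{(ii) Untied fit with any tuning.} If $1\le T\le(T_n^*)^\gamma$, there is a
target $f\in\cF_L(T,H)$ such that, with probability at least $1-e^{-n^c}$,
\begin{equation}\label{eq:tuned}
 \inf_\lambda\|\widehat f_\lambda-f\|_2^2\gtrsim r_n\,T^{(a-1)/(a+1)} .
\end{equation}
The infimum is over all architectures of depth at most $n$.

\emph{(iii) Untied fit at the same depth.} For every $T$, let
$\lambda=(T,R,\infty,\ldots,\infty)$. At the looped target $f=0$,
$\|\widehat f_\lambda\|_2^2\gtrsim R_U^*(n,T)$ with probability at least
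$1-e^{-n^c}$.
\end{theorem}

The infimum in \eqref{eq:tuned} is taken after the data are observed. The bound
therefore covers selection of depth, radius and layerwise widths by validation,
by an information criterion, or by an oracle that knows $f$. Its right side has
the order of $R_U^*(n,T)$. In the worst case, tuned untied least squares gains
nothing from the fact that the target is looped.

\subsection{Extension: common budgets at finite precision}

We now bound the total number of field and endpoint coefficients by $B$. Let
$\cF_L[B]$ contain all looped networks of radius $R$, of any depth, within this
budget. Let $\cF_U[B]$ be the union of the untied sieves within the budget whose
layers have a common width, as in \citet{tsa}. Let $\cF_V[B]$ be the larger
union in which the width may vary by layer. For $j\in\{L,U,V\}$, put
\[
 R_j(n,B,T)=\inf_{\widehat f:\,\widehat f\in\cF_j[B]}\ \sup_{f\in\cF_L(T,H)}
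 \E_f\,h^2(\mathbb P_f,\mathbb P_{\widehat f}).
\]
The target class is the same in all three cases. Any fitting rule and any
data-dependent choice of architecture are allowed.

\begin{theorem}[Risk under a common budget]\label{thm:budget}
Fix any of the four likelihood models, and let $R/H$ exceed a constant depending
only on $s,k,q$. For all sufficiently large $n$ and $B$, and
$1\le T\le B^{\gamma/(2k)}$,
\begin{align}
 R_L(n,B,T)&\asymp r_n+B^{-a},\label{eq:budL}\\
 R_U(n,B,T)&\asymp r_n+(B/T)^{-a},\label{eq:budU}\\
 R_V(n,B,T)&\gtrsim r_n+T^{a-1}B^{-a}.\label{eq:budV}
\end{align}
The upper bounds remain valid when coefficients and states are rounded to
$O(\log B)$ bits.
\end{theorem}

The lower bounds allow real coefficients and exact arithmetic. For example,
take $B\asymp n^{1/(a+1)}$ and $T=\lfloor B^{\gamma/(2k)}\rfloor$. The loop then
attains $r_n$, and its risk is smaller than $R_U$ by a power of $n$. When $a>1$,
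it is also smaller than $R_V$ by a power of $n$. Measuring both budgets in bits
changes these ratios by at most logarithmic factors in favor of the untied
network, so the polynomial separation remains.

\section{Discussion}\label{sec:discussion}

Sharing an update across depth can improve a nonparametric rate of convergence
without unstable dynamics or long coefficient expansions. The gain arises
because the state moves. An untied network must estimate a new update each time
the state has moved by one wavelength, and a loop estimates it once. The price
of these repeated estimates is given by \eqref{eq:minimax}.

\paragraph{Stability and precision.}
The bound on the summed H\"older norms of the updates is used in both the
entropy theorem and the depth separation. We make no claim about unrestricted
ReLU networks, which can amplify small signals. Theorem~\ref{thm:minimax} does
not depend on how the fields are parameterized. Theorems~\ref{thm:tuned}
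and~\ref{thm:budget} measure width by trigonometric degree.

\paragraph{Optimization.}
All results concern statistical risk. We do not give an efficient algorithm for
either fit. Theorem~\ref{thm:tuned} does not cover early stopping or penalties
that pull the layers toward one another. The latter reintroduce sharing.

\paragraph{Scope and future directions.}
Three gaps remain. At $s=k/2$, our bounds for the untied class differ by
logarithmic factors. Theorem~\ref{thm:tuned}(ii) and Theorem~\ref{thm:budget}
are proved only up to a small power of $n$ or $B$, and we do not know whether
\eqref{eq:tuned} persists up to the saturation depth. Finally, \eqref{eq:budV}
is a lower bound only. It would also be useful to find the analogue of
\eqref{eq:minimax} for updates of size $T^{-1/2}$, under which the state can
travel an unbounded distance.

\clearpage
\section*{Supplementary Appendices}
Appendix~\ref{app:tools} records the standard tools. Appendix~\ref{app:risk}
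proves the risk results of Section~\ref{sec:risk}. It uses the entropy bounds
and packing construction of Appendix~\ref{app:entropy} and the depth separation
of Appendix~\ref{app:depth}, which do not depend on it.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{General approximation and probability tools}\label{app:tools}

Write $\chi(u)=e^{2\pi\mathrm iu}$, and let $\be_i$ be the $i$th coordinate
vector.

\noindent\textbf{Smoothing.}
Fix a smooth even function $\varphi$ that equals one on $[-1/2,1/2]^k$ and
vanishes outside $[-1,1]^k$. For $J\ge1$, let $V_J$ multiply the Fourier
coefficient at $\xi\in\mathbb Z^k$ by $\varphi(\xi/J)$. It acts on a field
through each $v_S$. The Jackson and Bernstein inequalities \citep{nik} give,
for $|\alpha|<s$,
\begin{equation}\label{eq:jackson}
 \|V_Jg\|_s\le C\|g\|_s,\qquad
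 \|\partial^\alpha(g-V_Jg)\|_\infty\le CJ^{|\alpha|-s}\|g\|_s,
\end{equation}
and, for a trigonometric polynomial $P$ of degree at most $J$ and any $\alpha$,
\begin{equation}\label{eq:bernstein}
 \|\partial^\alpha P\|_\infty\le(2\pi J)^{|\alpha|}\|P\|_\infty,\qquad
 \|P\|_s\le CJ^s\|P\|_\infty .
\end{equation}
Put $g^{(0)}=V_1g$ and $g^{(\ell)}=(V_{2^\ell}-V_{2^{\ell-1}})g$. Then
$g^{(\ell)}$ has degree at most $2^\ell$, and for $|\alpha|<s$,
\begin{equation}\label{eq:dyadic}
 \partial^\alpha g=\sum_{\ell\ge0}\partial^\alpha g^{(\ell)},\qquad
 \|\partial^\alpha g^{(\ell)}\|_\infty\le C2^{-\ell(s-|\alpha|)}\|g\|_s .
\end{equation}

\noindent\textbf{Stability.}
For maps $u_t,\widetilde u_t$ of $\R^q$, the discrete Gronwall inequality gives
\begin{equation}\label{eq:stability}
\begin{split}
 &\bigl\|(\id+u_m)\circ\cdots\circ(\id+u_1)
 -(\id+\widetilde u_m)\circ\cdots\circ(\id+\widetilde u_1)\bigr\|_\infty\\
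 &\hspace{10em}\le e^{\sum_t\Lip(u_t)}\sum_t\|u_t-\widetilde u_t\|_\infty .
\end{split}
\end{equation}
No regularity of $\widetilde u_t$ is needed.

\noindent\textbf{Covering a series.}
The following lemma is a form of the argument of \citet{kt}.

\begin{lemma}\label{lem:series}
Let $s',b,D>0$, and let $X_\ell$, $\ell\ge0$, be spaces of bounded functions
with $\dim X_\ell\le D2^{k\ell}$. The set of sums $\sum_\ell g_\ell$ with
$g_\ell\in X_\ell$ and $\|g_\ell\|_\infty\le b2^{-s'\ell}$ has uniform-norm
entropy at most $C_{k,s'}D(b/\epsilon)^{k/s'}$ at every radius $\epsilon>0$.
\end{lemma}
\begin{proof}
If $\epsilon\ge Cb$, one ball suffices. Otherwise choose $\ell_*\ge0$ such that
$b2^{-s'\ell_*}\asymp\epsilon$ and the terms with $\ell>\ell_*$ sum to at most
$\epsilon/2$. For $\ell\le\ell_*$, cover the $\ell$th ball at radius
$\epsilon2^{\ell-\ell_*}/4$. The volume bound gives total entropy at most
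$C\sum_{\ell\le\ell_*}D2^{k\ell}(1+\ell_*-\ell)\le CD2^{k\ell_*}$.
\end{proof}

\noindent\textbf{Oscillatory sums and integrals.}
If $I$ is an interval and the real numbers $\nu_j$ are separated by at least
$2/|I|$, the inequality of \citet{ingham} gives, with absolute constants,
\begin{equation}\label{eq:ingham}
 \frac1{|I|}\int_I\Bigl|\sum_jc_j\chi(\nu_jy)\Bigr|^2dy\asymp\sum_j|c_j|^2 .
\end{equation}
We also use the nonstationary phase bound \citep[Theorem~7.7.1]{hormander}.
Suppose that $G$ is smooth and supported in the unit cube, and that $\Theta$ is
smooth and real with $|\nabla\Theta|\ge c$ there. Then, for every $N$,
\begin{equation}\label{eq:phase}
 \Bigl|\int G(y)\chi(\Lambda\Theta(y))\,dy\Bigr|\le C_N\Lambda^{-N},\qquad\Lambda\ge1 .
\end{equation}
The constant depends only on $N$, $c$, the dimension, and bounds for finitely
many derivatives of $G$ and $\nabla\Theta$.

\noindent\textbf{Empirical norms.}
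Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be the empirical norm and
inner product. If every member of a class $\cG$ of continuous functions on
$[0,1]^d$ satisfies $\|g\|_\infty\le b$ and $\|g\|_2\le t$, then
\citep[Lemma~II.33]{pollard}
\begin{equation}\label{eq:pollard}
 \mathbb P\Bigl\{\sup_{g\in\cG}\|g\|_n>8t\Bigr\}
 \le4\,e^{-nt^2/b^2}\sup_Q\cN(t,\cG,L^2(Q)).
\end{equation}
We use Dudley's entropy integral, Gaussian concentration, the
Varshamov--Gilbert bound and Fano's inequality in their usual forms \citep{gn}.

\section{Proofs of the risk results}\label{app:risk}

For $m\ge1$, let $K_m$ be the least integer $K$ with
$K^{2s+k}(K\wedge m)^2\ge n$. Put
\[
 M_m=K_m\wedge m,\qquad\delta_m^2=K_m^{-2s}/M_m .
\]
Then $K_m\ge T_n^*$, and $K_m^{2s+k}M_m^2\asymp n$ by minimality. Considering the
cases $K_m\le m$ and $K_m>m$ gives $M_m\asymp m\wedge T_n^*$. Hence
\begin{equation}\label{eq:delta}
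 \delta_m^2\asymp r_n(m\wedge T_n^*)^{(a-1)/(a+1)},\qquad
 n\delta_m^2\asymp M_mK_m^k .
\end{equation}
If $a>1$, put $\beta=(2k+2)/(2s+1)<2$. The right side of \eqref{eq:entU} at
depth $m$ and radius $\delta_m$ has order $M_mK_m^k$. Multiplying the radius by
$u\le1$ multiplies it by at most $u^{-\beta}$. Theorem~\ref{thm:entropy}
therefore gives, for radius $H$ or $R$,
\begin{equation}\label{eq:localent}
 \sup_Q\log\cN(u\delta_m,\cF_U(m,\cdot),L^2(Q))\le Cu^{-\beta}n\delta_m^2,
 \qquad0<u\le1 .
\end{equation}

\subsection{Minimax risk}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Apply \eqref{eq:finite} to an internal $\epsilon$-cover.
For the looped class, and for the untied class with $a<1$, take
$\epsilon^2=r_n$. For $a=1$, take $\epsilon^2=r_n\log^{3/2}n$ in the untied
class. For $a>1$, take $\epsilon=\delta_T$ and use \eqref{eq:localent}. In each
case the entropy is $O(n\epsilon^2)$, so the risk is $O(\epsilon^2)$.

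\emph{Lower bounds.} Apply Lemma~\ref{lem:cube} with $K=K_T$. It provides
$N\asymp n\delta_T^2$ functions $\psi_i$. For $0<\theta\le1$, the
Varshamov--Gilbert bound yields $e^{cN}$ functions $\theta\sum_i\pm\psi_i$ in
$\cF_U(T,H)$ whose norms and mutual distances have order $\theta\delta_T$. They
have mean zero, so these are also their distances in $\mathsf d$. By
\eqref{eq:metric}, the divergences between the $n$-sample laws are at most
$C\theta^2N$. For a small constant $\theta$, Fano's inequality gives
$R_U^*(n,T)\gtrsim\delta_T^2$.

The functions supplied by the lemma at depth one belong to $\cF_L(T,H)$ for
every $T$. The same argument gives
$R_U^*(n,T)\ge R_L^*(n,T)\gtrsim\delta_1^2\asymp r_n$. These two bounds and
\eqref{eq:delta} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ode}]
Over a time interval of length $1/T$, a flow differs by $O(T^{-2})$ from
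$\id+\bar v/T$, where $\bar v$ is the time average of its field and
$\|\bar v\|_s\le H$. Conversely, every sequence of layers arises in this way
from a field that is piecewise constant in time. By \eqref{eq:stability}, the
classes at depths $T$ and $\infty$ are within uniform Hausdorff distance $C/T$,
in both the looped and untied cases. Taking $T$ large transfers the covers and
packings used above. The proof of Theorem~\ref{thm:minimax} then applies.
\end{proof}

\subsection{Least squares}

Write $Y_i=f(X_i)+\zeta_i$ and
\[
 \Gamma(g)=2\langle\zeta,g-f\rangle_n-\|g-f\|_n^2 .
\]
This is the reduction in training loss achieved by $g$ relative to $f$. Thus
$\widehat f_\lambda$ maximizes $\Gamma$ over its sieve to within $1/n$.

\begin{lemma}[Large architectures fit noise]\label{lem:noise}
Let $a>1$ and fix $0<c_*\le1\wedge R$. There are $c_3,c_4>0$, depending also on
$c_*$, such that the following holds for all sufficiently large $n$ and all
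$m,T\ge1$. Suppose that $f\in\cF_L(T,H)$ and $\|f\|_2\le c_3\delta_m$. With
probability at least $1-e^{-n^{c_4}}$, the bound
$\|\widehat f_\lambda-f\|_2\ge c_4\delta_m$ holds for every architecture with
depth $m$, radius at least $c_*$, and at least $c_*m$ layers of width at least
$3K_m$.
\end{lemma}
\begin{proof}
Drop the subscript $m$ from $K,M,\delta$. Call an event likely if it fails with
probability at most $Ce^{-n^c}$. Note that $n\delta^2$, $n/K^k$, $K$ and
$1/\delta$ all exceed a positive power of $n$, uniformly in $m$.

\noindent\textbf{Step 1: A common cube.}
Put $m_0=\lceil c_*m\rceil$. In an architecture as in the statement, keep $m_0$
layers of width at least $3K$ and set the other fields to zero. Since
$m/m_0\le1/c_*$, its sieve contains every member of $\cF_U(m_0,c_*^2)$ with
widths at most $3K$. Apply Lemma~\ref{lem:cube} to this class. We obtain
$N\asymp n\delta^2$ functions $\psi_i$, not depending on the architecture, such
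that $\sum_ic_i\psi_i$ is in the sieve whenever all $|c_i|\le1$. Moreover,
\[
 \Bigl\|\sum_ic_i\psi_i\Bigr\|_2^2\asymp\frac{\delta^2}N\sum_ic_i^2,\qquad
 \|\psi_i\|_\infty^2\lesssim K^k\|\psi_i\|_2^2 .
\]

\noindent\textbf{Step 2: The cube achieves a large gain.}
Chernoff's inequality gives
$\mathbb P\{\|\psi_i\|_n<\|\psi_i\|_2/2\}\le e^{-cn/K^k}$. It is therefore likely
that $\|\psi_i\|_n\gtrsim\delta/\sqrt N$ for every $i$. Apply
\eqref{eq:pollard} to the $2^N$ functions $\sum_i\pm\psi_i$, with $b=CK^{-s}$
and $t=C\delta$. Since $nt^2/b^2\asymp NK^{2s}$, it is likely that all of them
have empirical norm at most $C\delta$.

Condition on a design with these two properties, and put
\[
 Z=\max_{\pm}\Bigl\langle\zeta,\sum_i\pm\psi_i\Bigr\rangle_n
  =\sum_i|\langle\zeta,\psi_i\rangle_n| .
\]
Its conditional mean is at least $c\delta\sqrt{N/n}\gtrsim\delta^2$. It is a
maximum of centered Gaussian variables with variances $O(\delta^2/n)$, so
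$Z\ge c\delta^2$ is likely by Gaussian concentration. By \eqref{eq:pollard} and
a Gaussian tail bound, it is also likely that $\|f\|_n\le8c_3\delta$ and
$|\langle\zeta,f\rangle_n|\le c_3\delta^2$.

Let $g$ be $\theta$ times the signed sum that attains $Z$. Then
\[
 \Gamma(g)\ge2\theta Z-2|\langle\zeta,f\rangle_n|-2\|g\|_n^2-2\|f\|_n^2
 \ge(2c\theta-C\theta^2-Cc_3)\delta^2 .
\]
Choose $\theta$ and then $c_3$ small. It is likely that every sieve in the
statement contains a function with $\Gamma\ge c'\delta^2$, for a constant
$c'>0$.

\noindent\textbf{Step 3: Accurate functions achieve a small gain.}
For a constant $0<u<1/8$, let
\[
 \cG=\{g-f:g\in\cF_U(m,R),\ \|g-f\|_2\le u\delta\}.
\]
Its members have bounded Lipschitz constants, so their uniform norms are at
most $b=C\delta^{2/(d+2)}$, which tends to zero. By \eqref{eq:pollard} and
\eqref{eq:localent}, the probability that some member has empirical norm above
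$8u\delta$ is at most
\[
 4\exp\{n\delta^2(Cu^{-\beta}-u^2/b^2)\}\le4e^{-n\delta^2}
\]
for large $n$. On the complementary event, Dudley's bound and
\eqref{eq:localent} show that the conditional mean of
$\sup_{g\in\cG}\langle\zeta,g\rangle_n$ is at most $Cu^{1-\beta/2}\delta^2$. By
Gaussian concentration, the supremum exceeds its mean by $u\delta^2$ with
probability at most $e^{-cn\delta^2}$.

Since $\beta<2$, we can choose $u$ so small that $\Gamma(g)\le c'\delta^2/2$ is
likely to hold for all $g\in\cF_U(m,R)$ within distance $u\delta$ of $f$.
Because $1/n=o(\delta^2)$, Step~2 shows that none of these functions is a fit
$\widehat f_\lambda$ for an architecture in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
(i) The looped class has uniform-norm entropy $O(\epsilon^{-2/a})$. By
Proposition~3.2 of \citet{tsa}, its Hellinger bracketing entropy has the same
bound. For $a>1$, the entropy integral up to $t$ is $O(t^{1-1/a})$, which is at
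most $c\sqrt n\,t^2$ for $t^2\ge Cr_n$. Their Corollary~2.4 bounds the risk of
the maximum likelihood estimator by a multiple of this squared critical radius.
Now use \eqref{eq:metric}.

(ii) Take $c_0,c_1,c_2$ from Theorem~\ref{thm:depth}. Put $K=AK_T$ for a large
integer constant $A$, and let $f=f_{K,T}$. This is permitted because
$T\le(T_n^*)^\gamma\le K^\gamma$. Since $M_T=T$, we have
$K^{-2s}/T=A^{-2s}\delta_T^2$.

Consider an architecture with depth $m\le n$, radius $R'$, and exactly $m'$
widths above $c_0K$. If $m'\le c_1T$ or $R'm'/m\le c_1$, then
Theorem~\ref{thm:depth} shows that every function in its sieve has squared error
at least $c_2A^{-2s}\delta_T^2$.

Otherwise $m>c_1T$, $R'>c_1$ and $m'>c_1m/R$. The definition of $K_m$ and
\eqref{eq:delta} give $K_m\le CK_T$ and $\delta_T\le C\delta_m$, with $C$
independent of $A$. Apply Lemma~\ref{lem:noise} with
$c_*=c_1\wedge(c_1/R)\wedge R$, which is also independent of $A$. For $A$ large,
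$3K_m\le c_0K$ and $\|f\|_2\le CA^{-s}\delta_T\le c_3\delta_m$. The lemma and a
union bound over $m\le n$ give squared error at least
$c_4^2\delta_m^2\gtrsim\delta_T^2$ for all these architectures together. By
\eqref{eq:delta}, the two cases prove \eqref{eq:tuned}.

(iii) Apply Lemma~\ref{lem:noise} with $m=T$, $f=0$ and $c_*=1\wedge R$.
\end{proof}

\subsection{Parameter budgets}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
\emph{Upper bounds.} Take the looped estimator of Theorem~\ref{thm:minimax},
with field $\widehat v$, and replace $\widehat v$ by $V_J\widehat v$. By
\eqref{eq:jackson} and \eqref{eq:stability}, the new field has norm at most
$CH$ and the prediction changes by $O(J^{-s})$. The budget permits
$J\asymp B^{1/k}$ for the loop and $J\asymp(B/T)^{1/k}$ for $T$ untied copies.

Round the Fourier coefficients to a grid of mesh $cHJ^{-s-k}$. This changes the
field by at most $H$ in $\|\cdot\|_s$ and by $O(J^{-s})$ uniformly. Round the
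endpoint coefficients to mesh $J^{-s}$ and each state to mesh $J^{-s}/T$. By
\eqref{eq:stability}, the prediction again changes by $O(J^{-s})$. All these
numbers are bounded, so $O(\log B)$ bits suffice.

\emph{Lower bounds.} The term $r_n$ comes from Theorem~\ref{thm:minimax}. For
the other terms, it suffices by \eqref{eq:metric} to find one target that is far
from every member of the budgeted family. Put $K=\lceil A(B/T)^{1/k}\rceil$,
where the constant $A\ge1$ is so large that $c_1T(c_0K)^k>B$. Then a network
within the budget has at most $c_1T$ layers of width above $c_0K$. The assumption
on $T$ gives $T\le K^\gamma$, and $K\to\infty$ with $B$.
Theorem~\ref{thm:depth} now proves \eqref{eq:budV}.

For \eqref{eq:budU}, put $K'=\lceil K_0T^{1/\gamma}\rceil$ and
\[
 f=f_{K',T}+f',\qquad f'(x)=\kappa K^{-s}\cos(2\pi Kx_{k+1}/8),
\]
with $\kappa$ as in Section~\ref{app:target}. That section shows that $f$ and
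$f'$ belong to $\cF_L(T,H)$. Since $\gamma<1/2$ and $T\le B^{\gamma/(2k)}$,
\begin{equation}\label{eq:scales}
 \frac{K}{K'T^{1/(2s)}}\gtrsim B^{1/k}T^{-1/k-1/\gamma-1/(2s)}\ge B^{1/(8k)} .
\end{equation}
Let $g\in\cF_U[B]$. If $g$ has at most $c_1T$ layers, Theorem~\ref{thm:depth} at
frequency $K'$ and \eqref{eq:scales} give
\[
 \mathsf d(f,g)\ge\sqrt{c_2}\,(K')^{-s}T^{-1/2}-\kappa K^{-s}\ge K^{-s}.
\]
Otherwise its common width is at most $c_0K$. Use the window integrals
\eqref{eq:test} at frequency $K$, with $w=\be_{k+1}/8$. In every window,
Lemma~\ref{lem:local} gives $I_w(g)=O(K^{-s-\eta})$. The frequencies of
$f_{K',T}$ are $o(K)$ by \eqref{eq:scales}, so $I_w(f_{K',T})=o(K^{-s})$ by
\eqref{eq:phase}. Also $|I_w(f')|=\{\kappa/2+o(1)\}K^{-s}$. The Cauchy--Schwarz
inequality and summation over disjoint windows, as in the proof of
Theorem~\ref{thm:depth}, give $\mathsf d(f,g)\gtrsim K^{-s}$. This proves
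\eqref{eq:budU}.

Finally, a loop within the budget has width at most $c_0K$ when
$K=\lceil AB^{1/k}\rceil$. The last argument, with target $f'$ alone, proves the
lower bound in \eqref{eq:budL}.
\end{proof}

\section{Entropy of residual compositions}\label{app:entropy}

\noindent\textbf{Proof roadmap.}
Section~\ref{app:short} shows that, at frequency $K$, a stretch of layers of
total duration $1/K$ is no more expensive to describe than one layer.
Concatenating these descriptions would add their errors.
Section~\ref{app:codes} introduces random descriptions with small bias, for
which the squared errors add. Section~\ref{app:upper} applies this construction
at all scales to obtain the upper bounds of Theorem~\ref{thm:entropy}.
Section~\ref{app:packing} proves the lower bounds.

For $\tau\in(0,1]$ with $\tau T$ an integer, let $\cG_\tau$ be the set of
compositions of $\tau T$ maps $\id+v_t/T$ with $\|v_t\|_s\le H$. We call $\tau$
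their duration. There is a constant $L$ such that
\begin{equation}\label{eq:L}
 \Lip(\Psi-\id)\le L\tau/2,\qquad\Psi\in\cG_\tau .
\end{equation}

\subsection{Short compositions}\label{app:short}

\begin{lemma}\label{lem:short}
Let $K\ge1$, and suppose that $K\tau\le1$ or $\tau=1/T$. Then $\cG_\tau$ has an
internal cover, in the uniform norm on $\R^q$, with radius $C\tau K^{-s}$ and
logarithmic cardinality at most $CK^k$.
\end{lemma}
\begin{proof}
For $1\le i\le\us+1$, let $\cA_i$ be the absolutely convex hull of the functions
\begin{equation}\label{eq:products}
 z\longmapsto\prod_{j=1}^i\partial^{\alpha_j}g_j(z_{S_j}),\qquad
 \|g_j\|_s\le1,\quad\sum_{j=1}^i|\alpha_j|=i-1,
\end{equation}
where the $g_j$ are scalar periodic functions and $|S_j|=k$.

\noindent\textbf{Step 1: Expansion of the displacement.}
Let $D_t(z)$ be the displacement of $z$ after $t\le\tau T$ layers. Then $D_0=0$
and
\begin{equation}\label{eq:picard}
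 D_t(z)=\frac1T\sum_{t'\le t}v_{t'}\bigl(z+D_{t'-1}(z)\bigr).
\end{equation}
We claim that, for $p=0,\ldots,\us+1$, each coordinate of each $D_t$ has the form
\begin{equation}\label{eq:expansion}
 \sum_{i=1}^p\tau^iP_i+O(\tau^{1+(p\wedge s)}),\qquad P_i\in C\cA_i .
\end{equation}
For $p=0$ this says that $D_t=O(\tau)$. Suppose that it holds for $p-1$, so that
its remainder is $O(\tau^p)$. Expand $v_{t'}$ in \eqref{eq:picard} about $z$ to
degree $p-1$, with error $O(\tau^{p\wedge s})$, and insert the expansion of
$D_{t'-1}$. Up to $O(\tau^{p\wedge s})$, each coordinate of the result is a
bounded number of bounded multiples of terms
\[
 \tau^{\,i_1+\cdots+i_{|\alpha|}}\,\partial^\alpha g(z_S)\,
 P_{i_1}\cdots P_{i_{|\alpha|}},\qquad\|g\|_s\le1 .
\]
Terms with $i_1+\cdots+i_{|\alpha|}\ge p$ are $O(\tau^p)$. In any other term, put
$i=1+i_1+\cdots+i_{|\alpha|}\le p$. Multiplying out gives products with $i$
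factors and $|\alpha|+\sum_j(i_j-1)=i-1$ derivatives, so the term belongs to
$C\tau^{i-1}\cA_i$. The weights in \eqref{eq:picard} sum to at most $\tau$, and
$\cA_i$ is absolutely convex. This proves \eqref{eq:expansion} for $p$, with
constants independent of the number of layers.

\noindent\textbf{Step 2: Entropy of $\cA_i$.}
Put $s'=s-i+1>0$. We claim that
\begin{equation}\label{eq:entA}
 \log\cN(\epsilon,\cA_i,\|\cdot\|_\infty)\le C\epsilon^{-k/s'} .
\end{equation}
There are boundedly many patterns $(\alpha_j,S_j)_j$, and $\cA_i$ lies in the
Minkowski sum of their separate hulls. It therefore suffices to treat one
pattern. Order its factors so that $|\alpha_1|$ is largest. Then
$s-|\alpha_1|\ge s'$. For $j\ge2$ we have $|\alpha_j|\le i-2$, and hence
$s-|\alpha_j|\ge s'+1$.

Decompose each factor by \eqref{eq:dyadic}, at levels $\ell_1,\ldots,\ell_i$, and
write $\ell'=\ell_2+\cdots+\ell_i$. The corresponding part of
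\eqref{eq:products} lies in a fixed space of dimension at most
$C2^{k(\ell_1+\ell')}$ and has norm at most $C2^{-s'\ell_1-(s'+1)\ell'}$. Both
properties pass to absolutely convex combinations. For fixed
$(\ell_2,\ldots,\ell_i)$, apply Lemma~\ref{lem:series} to the sum over $\ell_1$,
with $D=C2^{k\ell'}$ and $b=C2^{-(s'+1)\ell'}$. At radius $\epsilon2^{-\ell'/2}$,
its entropy is at most
\[
 C\epsilon^{-k/s'}2^{-k\ell'/(2s')} .
\]
The radii and the entropies are both summable over $(\ell_2,\ldots,\ell_i)$.
This proves \eqref{eq:entA}.

\noindent\textbf{Step 3: The cover.}
Suppose that $K\tau\le1$, and take $p=\us+1$ in \eqref{eq:expansion}. The
remainder is $O(\tau^{1+s})=O(\tau K^{-s})$. Cover $\cA_i$ at radius
$K^{-(s-i+1)}$, with entropy $O(K^k)$. The error contributed by the $i$th term is
of order
\[
 \tau^iK^{-(s-i+1)}=\tau K^{-s}(K\tau)^{i-1}\le\tau K^{-s}.
\]
If $\tau=1/T$, each coordinate of the displacement belongs to $C\tau\cA_1$, and
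\eqref{eq:entA} applies for every $K$. In both cases, the cover can be made
internal by doubling its radius.
\end{proof}

\subsection{Randomized codes}\label{app:codes}

\begin{definition}
A \emph{$(\Lambda,\sigma)$-code} for a set $\cG\subseteq\cG_\tau$ consists of a
finite set $\mathcal C$ of continuous maps of $\R^q$, lengths $\len\ge0$ with
$\sum_{A\in\mathcal C}e^{-\len(A)}\le1$, and, for each $\Psi\in\cG$, a random
element $\widehat\Psi$ of $\mathcal C$ such that, for every $z\in\R^q$,
\[
 \E\len(\widehat\Psi)\le\Lambda,\qquad
 \E|\widehat\Psi(z)-\Psi(z)|^2\le\sigma^2,\qquad
 |\E\widehat\Psi(z)-\Psi(z)|\le L\tau\sigma .
\]
\end{definition}

Members of $\mathcal C$ need not be networks. If a map has several descriptions
below, it receives the smallest of their lengths.

\begin{lemma}[Two operations on codes]\label{lem:codes}
Suppose that $\cG\subseteq\cG_\tau$ has a $(\Lambda,\sigma)$-code.

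\emph{(i) Doubling.} If $\tau\le1/2$, the set
$\{\Psi_2\circ\Psi_1:\Psi_1,\Psi_2\in\cG\}\subseteq\cG_{2\tau}$ has a
$(2\Lambda,\sqrt2e^{L\tau}\sigma)$-code.

\emph{(ii) Thinning.} If $\mathcal D$ is a finite uniform $\epsilon$-cover of
$\cG$ by continuous maps and $0<p<1$, then $\cG$ has a code with parameters
$\bigl(\log(2|\mathcal D|)+p\Lambda,\ (\epsilon+\sigma)/\sqrt p\bigr)$.
\end{lemma}
\begin{proof}
(i) Draw $\widehat\Psi_1$ and $\widehat\Psi_2$ independently, use their
composition, and add the lengths. Put $y=\Psi_1(z)$ and
$\widehat y=\widehat\Psi_1(z)$. The error is $Z_1+Z_2$, where
\[
 Z_1=\Psi_2(\widehat y)-\Psi_2(y),\qquad
 Z_2=\widehat\Psi_2(\widehat y)-\Psi_2(\widehat y).
\]
Write $x=L\tau$. By \eqref{eq:L}, $Z_1$ differs from $\widehat y-y$ by at most
$x|\widehat y-y|/2$. Hence $\E|Z_1|^2\le(1+x/2)^2\sigma^2$ and
$|\E Z_1|\le3x\sigma/2$. By independence,
$\E(|Z_2|^2\mid\widehat y)\le\sigma^2$ and $|\E(Z_2\mid\widehat y)|\le x\sigma$.
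Since $Z_1$ is a function of $\widehat y$,
\[
 \E|Z_1+Z_2|^2\le\{(1+x/2)^2+1+2x(1+x/2)\}\sigma^2\le2e^{2x}\sigma^2 .
\]
The bias is at most $5x\sigma/2\le L(2\tau)\sqrt2e^{x}\sigma$, as required.

(ii) Choose $A\in\mathcal D$ within $\epsilon$ of $\Psi$, draw an independent
$\omega\sim\operatorname{Bernoulli}(p)$, and use
\[
 \widetilde\Psi=A+\frac\omega p(\widehat\Psi-A),\qquad
 \text{with length }\log(2|\mathcal D|)+\omega\len(\widehat\Psi).
\]
The descriptions with $\omega=0$ and those with $\omega=1$ each contribute at
most $1/2$ to the sum of $e^{-\len}$. The mean of $\widetilde\Psi$ equals that of
$\widehat\Psi$, so the bias is unchanged. Finally,
\[
 \widetilde\Psi-\Psi=(1-\omega/p)(A-\Psi)+(\omega/p)(\widehat\Psi-\Psi).
\]
Minkowski's inequality bounds its root mean square by
$(\epsilon+\sigma)/\sqrt p$. This is at least $\sigma$, so the bias condition
continues to hold.
\end{proof}

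\subsection{Upper bounds in Theorem~\ref{thm:entropy}}\label{app:upper}

For the looped class, Lemma~\ref{lem:series} and \eqref{eq:dyadic} cover the
field at radius $\epsilon$ with entropy $O(\epsilon^{-k/s})$. A grid for the
endpoint coefficients adds $O(\log(1/\epsilon))$. Inequality
\eqref{eq:stability} gives the uniform-norm bound.

For the untied class, we may assume that $T$ is a power of two, by adding zero
fields and replacing $H$ with $2H$.

\noindent\textbf{Step 1: A finite subclass.}
For $\ell\ge0$, put $\tau_\ell=2^{-\ell}\vee T^{-1}$. Lemma~\ref{lem:short} with
$K=2^\ell$ gives an internal cover $\mathcal D_\ell$ of $\cG_{\tau_\ell}$ with
radius $C\tau_\ell2^{-\ell s}$ and $\log|\mathcal D_\ell|\le C2^{k\ell}$.

Fix integers $0\le\ell_0\le\ell_1$. For dyadic $\tau\ge\tau_{\ell_1}$, let
$\cG_\tau^*\subseteq\cG_\tau$ consist of the compositions of
$\tau/\tau_{\ell_1}$ members of $\mathcal D_{\ell_1}$. By \eqref{eq:stability}
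and \eqref{eq:L}, every member of $\cG_1$ is within uniform distance
$C2^{-\ell_1s}$ of $\cG_1^*$.

\noindent\textbf{Step 2: Recursion from fine to coarse scales.}
Put $p=2^{-s-k/2}$. We construct a $(\Lambda_\ell,\tau_\ell\sigma_\ell)$-code for
$\cG^*_{\tau_\ell}$, for $\ell=\ell_1,\ell_1-1,\ldots,\ell_0$. At level $\ell_1$,
describe each element exactly. Thus $\sigma_{\ell_1}=0$ and
$\Lambda_{\ell_1}\le C2^{k\ell_1}$.

If $\tau_\ell=\tau_{\ell+1}$, thin the preceding code using $\mathcal D_\ell$ and
probability $p$. Otherwise $\tau_\ell=2\tau_{\ell+1}=2^{-\ell}$. In that case,
double the preceding code and then thin it using $\mathcal D_\ell$ and
probability $p/2$. In both cases, Lemma~\ref{lem:codes} gives
\begin{equation}\label{eq:recursion}
 \Lambda_\ell\le C2^{k\ell}+p\Lambda_{\ell+1},\qquad
 \sigma_\ell\le C2^{-\ell s}+p^{-1/2}e^{L2^{-\ell}}\sigma_{\ell+1}.
\end{equation}
The product of the exponential factors is at most $e^{2L}$.

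Write $K=2^{\ell_0}$, $M=K\wedge T=1/\tau_{\ell_0}$, $D=\ell_1-\ell_0$ and
$\theta=2^{k/4-s/2}$. Then $p^{-1/2}2^{-s}=\theta$ and $p2^k=\theta^2$. Solve
\eqref{eq:recursion}, and double the resulting code $\log_2M$ more times without
thinning. These doublings multiply the expected length by $M$ and the error by
at most $e^L\sqrt M$. We obtain a $(\Lambda,\sigma)$-code for $\cG_1^*$ with
\begin{equation}\label{eq:code}
 \Lambda\le CMK^k\sum_{i=0}^D\theta^{2i},\qquad
 \sigma\le CM^{-1/2}K^{-s}\sum_{i=0}^D\theta^i .
\end{equation}

\noindent\textbf{Step 3: From the code to a cover.}
Round $E$ and $O$ to a grid of mesh $\epsilon$. This changes the network by
$O(\epsilon)$ and costs entropy $O(\log(1/\epsilon))$. Fix the rounded
endpoints, and let $Q'$ be the image of $Q$ under $E$. For $\Psi\in\cG_1^*$,
Markov's inequality shows that some realization satisfies both
\[
 \len(\widehat\Psi)\le3\Lambda,\qquad\int|\widehat\Psi-\Psi|^2\,dQ'\le3\sigma^2 .
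\]
At most $e^{3\Lambda}$ maps have length at most $3\Lambda$. Therefore
\begin{equation}\label{eq:cover}
 \log\cN\bigl(C(\epsilon+\sigma+2^{-\ell_1s}),\cF_U(T,H),L^2(Q)\bigr)
 \le3\Lambda+C\log(1/\epsilon).
\end{equation}

\noindent\textbf{Step 4: Choice of scales.}
If $a>1$, then $\theta<1$ and both sums in \eqref{eq:code} are bounded. Choose
$\ell_0$ so that $K^{-s}M^{-1/2}\asymp\epsilon$, and choose $\ell_1\ge\ell_0$
with $2^{-\ell_1s}\le\epsilon$. Then
\begin{equation}\label{eq:convert}
 M\asymp T\wedge\epsilon^{-2/(2s+1)},\qquad MK^k\asymp\epsilon^{-k/s}M^{1-1/a},
\end{equation}
and \eqref{eq:cover} gives the upper bound in \eqref{eq:entU}.

If $a<1$, then $\theta>1$ and the last terms dominate. With $\nu=Mp^D$,
\eqref{eq:code} becomes
\[
 \Lambda\le C\nu2^{k\ell_1},\qquad\sigma^2\le C2^{-2\ell_1s}/\nu .
\]
Choose $\ell_1$ with $2^{-\ell_1s}\asymp\epsilon$. As $\ell_0$ increases from $0$
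to $\ell_1$, the value of $\nu$ goes from at most one to at least one, by factors
of at most $2/p$. Some choice therefore has $\nu\asymp1$. It gives
$\sigma\lesssim\epsilon$ and $\Lambda\lesssim\epsilon^{-k/s}$.

If $a=1$, then $\theta=1$. Take $D=\lceil\log_2(1/\epsilon)\rceil$ and choose
$\ell_0$ with $MK^k\asymp D^2\epsilon^{-2}$. Then $\sigma\lesssim\epsilon$ and
$\Lambda\lesssim D^3\epsilon^{-2}$. \qed

\subsection{Packing and lower bounds}\label{app:packing}

\begin{lemma}[A cube in the untied class]\label{lem:cube}
Let $K,T\ge1$ be integers and $M=K\wedge T$. There are $N\asymp MK^k$ mean-zero
functions $\psi_i$ with $\|\psi_i\|_\infty\lesssim K^{-s}/M$ such that, for all
real $c_i$,
\begin{equation}\label{eq:riesz}
 \Bigl\|\sum_ic_i\psi_i\Bigr\|_2^2\asymp K^{-2s-k}M^{-2}\sum_ic_i^2 .
\end{equation}
If all $|c_i|\le1$, then $\sum_ic_i\psi_i$ has uniform norm $O(K^{-s})$ and is a
member of $\cF_U(T,H)$ with widths at most $3K$. The sums obtained for $T=1$
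belong to the looped class of every depth.
\end{lemma}
\begin{proof}
\noindent\textbf{Step 1: One layer.}
Let $F(u)=\{\sin(\pi Ku)/(K\sin\pi u)\}^2$. Its Fourier coefficients are
$K^{-1}(1-|\xi|/K)_+$, and its translates by $0,1/K,\ldots,(K-1)/K$ are
nonnegative and sum to one. For a small constant $\kappa$ and an array
$(c_\nu)$ indexed by $\{0,\ldots,K-1\}^k$, define
\begin{equation}\label{eq:U}
 U(z)=\kappa K^{-s}\cos(4\pi Kz_1)\sum_\nu c_\nu\prod_{i=1}^kF(z_i-\nu_i/K).
\end{equation}
Its frequencies satisfy $K<|\xi_1|<3K$ and $|\xi_i|<K$ for $i\ge2$. Also
$\|U\|_\infty\le\kappa K^{-s}\max_\nu|c_\nu|$. By \eqref{eq:bernstein},
$\|U\|_s\le H$ when $\kappa$ is small and all $|c_\nu|\le1$.

The squared Fourier coefficients of $F$ in any residue class modulo $K$ sum to a
number in $[K^{-2}/2,K^{-2}]$. Parseval's identity, on the torus and on
$(\mathbb Z/K\mathbb Z)^k$, therefore gives
\begin{equation}\label{eq:Unorm}
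 \|U\|_2^2\asymp K^{-2s-k}\sum_\nu c_\nu^2 .
\end{equation}

\noindent\textbf{Step 2: A shear between layers.}
Take $E(x)=(x_1,\ldots,x_k,x_{k+1}/8,0,\ldots,0)$ and $O(z)=z_{k+2}$. Number the
layers $t=0,\ldots,T-1$, and use the fields
\[
 v_t(z)=\kappa\sin(2\pi z_{k+1})\,\be_1+u_t(z_1,\ldots,z_k)\,\be_{k+2}.
\]
With $y=\kappa\sin(\pi x_{k+1}/4)$, the network computes
\[
 f(x)=\frac1T\sum_{t=0}^{T-1}u_t(x_1+ty/T,x_2,\ldots,x_k).
\]
Under $\mu$, the variable $y$ has a density bounded above and below on
$I=[0,\kappa/\sqrt2]$.

Put $G=\lceil T/K\rceil$, so that $G/T\asymp1/M$, and fix an integer
$A\ge3/\kappa$. Group $j\ge0$ consists of the $G$ layers starting at $t=jAG$.
The number of complete groups among the $T$ layers has order $T/G\asymp M$. On
group $j$, let $u_t=U_j$ have the form \eqref{eq:U} with its own array
$(c_{j,\nu})$. Set $u_t=0$ on all other layers. Then $f$ is linear in the
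$N\asymp MK^k$ coefficients $c_{j,\nu}$, and this defines the functions
$\psi_i$. The assertions about membership, widths, means and uniform norms
follow from Step~1.

\noindent\textbf{Step 3: Near orthogonality.}
For fixed $y$, the Fourier coefficient of $f$ at $\xi\in\mathbb Z^k$ is
\[
 \frac1T\Bigl\{\sum_{i=0}^{G-1}\chi(\xi_1iy/T)\Bigr\}
 \sum_j\widehat U_j(\xi)\,\chi(\xi_1jAGy/T).
\]
Only $K<|\xi_1|<3K$ contributes. Since $(G-1)/T\le1/K$, the arguments in braces
are at most $3\kappa$ in absolute value. For $\kappa\le1/18$, the sum in braces
therefore has modulus between $G/2$ and $G$. The frequencies in $y$ in the last
sum are separated by at least $KAG/T\ge A\ge2/|I|$. Parseval's identity and
\eqref{eq:ingham} give
\[
 \|f\|_2^2\asymp(G/T)^2\sum_j\|U_j\|_2^2 .
\]
Together with \eqref{eq:Unorm}, this proves \eqref{eq:riesz}.

When $T=1$, the function is $f=U_0(x_1,\ldots,x_k)$. The shared field
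$U_0\be_{k+2}$ computes it at every depth.
\end{proof}

By \eqref{eq:riesz} and the Varshamov--Gilbert bound, for large $K$ the untied
class contains $\exp(cMK^k)$ functions at mutual distance at least
$cK^{-s}M^{-1/2}$. Choose $K$ so that this distance is a sufficiently large
constant multiple of $\epsilon$. Then \eqref{eq:convert} gives the lower bound in
\eqref{eq:entU} for $a>1$. The construction at depth one gives the lower bound
$c\epsilon^{-k/s}$ for the looped class, and hence for the untied class, for
every $a$ and $T$. This completes the proof of Theorem~\ref{thm:entropy}.

\section{Depth separation}\label{app:depth}

\noindent\textbf{Proof roadmap.}
Section~\ref{app:local} splits each untied update into a smooth part and a small
oscillating part. To first order, the network is a smooth function plus one
oscillating term for each layer and each set $S$. In a small window, each such
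term has its frequencies near one hyperplane. Section~\ref{app:target}
constructs a looped target with $T$ frequencies, at most $k$ of which lie near
any hyperplane, and compares the two.

We fix $x_{k+2},\ldots,x_d$ and regard all functions as functions on
$\R^{k+1}$. Every bound is uniform in the fixed coordinates. Put
\[
 \eta=\frac{s-1}{2s},\qquad\rho=K^{\eta-1},\qquad\text{so that}\quad
 \rho^{2s-1}=K^{-s-\eta}.
\]
By \eqref{eq:gamma}, we can fix $\eta'$ with $k\gamma<\eta'<\eta$. A quantity is
\emph{negligible} if it is $O(K^{-N})$ for every $N$.

Fix a smooth real function $W$ supported in $(0,1)^{k+1}$ with integral one. For
a window $x_0+\rho[0,1]^{k+1}$ contained in the unit cube, define
\begin{equation}\label{eq:test}
 I_w(g)=\int g(x_0+\rho y)\,W(y)\,\chi(-K^\eta w\cdot y)\,dy .
\end{equation}
Since $K^\eta=K\rho$, this measures the content of $g$ near frequency $Kw$ in
the window. For $|w|\ge1/8$, adding a bounded constant to $g$ changes $I_w(g)$
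negligibly. The lower bounds obtained from \eqref{eq:test} therefore hold for
$\mathsf d$ in all four models.

\subsection{Local frequencies of an untied network}\label{app:local}

\begin{lemma}\label{lem:local}
There is a constant $c_0\in(0,1)$ such that the following holds for all
sufficiently large $K$. Let $g$ have the form \eqref{eq:general}, write
$b_t=\|u_t\|_s$, and call layer $t$ wide if its width exceeds $c_0K$. For every
window there are unit vectors $\nu_{t,S}\in\R^{k+1}$ such that, whenever
$1/8\le|w|\le1$,
\[
 |I_w(g)|\le CK^{-s}\Bigl\{K^{-\eta}
 +\sum_{t\ \mathrm{wide}}\ \sum_Sb_t\,
 \mathbf 1\bigl(|\nu_{t,S}\cdot w|<K^{-\eta'}\bigr)\Bigr\}.
\]
\end{lemma}
\begin{proof}
\noindent\textbf{Step 1: Linearization.}
Write $u_t=\bar u_t+\widetilde u_t$, where $\bar u_t=V_{1/\rho}u_t$. By
\eqref{eq:jackson} and \eqref{eq:bernstein},
\begin{equation}\label{eq:split}
\begin{gathered}
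 \|\bar u_t\|_s+\|\widetilde u_t\|_s\le Cb_t,\qquad
 \|\widetilde u_t\|_\infty\le Cb_t\rho^s,\qquad
 \Lip(\widetilde u_t)\le Cb_t\rho^{s-1},\\
 \|D^j\bar u_t\|_\infty\le C_jb_t\rho^{1-j},\qquad j\ge1 .
\end{gathered}
\end{equation}
Let $z_t(x)$ and $\bar z_t(x)$ be the states after $t$ layers under the updates
$u_t$ and $\bar u_t$, and put $\bar g=O\circ\bar z_m$. By \eqref{eq:stability},
$z_t-\bar z_t=O(\rho^s)$. Put $\vartheta=(s-1)\wedge1$. The derivative
$D\bar u_t$ is $\vartheta$-H\"older with constant $Cb_t$, and
$s(1+\vartheta)\ge2s-1$. Hence
\[
 z_t-\bar z_t=\{I+D\bar u_t(\bar z_{t-1})\}(z_{t-1}-\bar z_{t-1})
 +\widetilde u_t(\bar z_{t-1})+O(b_t\rho^{2s-1}).
\]
Solving this recursion and using $\sum_tb_t\le R$ gives
\begin{equation}\label{eq:linear}
 g=\bar g+\sum_{t,S}G_{t,S}+O(K^{-s-\eta}),\qquad
 G_{t,S}=A_t\,\widetilde u_{t,S}(\phi_{t,S}).
\end{equation}
Here $\phi_{t,S}=(\bar z_{t-1})_S$ takes values in $\R^k$, and $A_t$ is the row
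vector
\[
 A_t=DO\,\{I+D\bar u_m(\bar z_{m-1})\}\cdots\{I+D\bar u_{t+1}(\bar z_t)\}.
\]

\noindent\textbf{Step 2: Regularity of the smooth network.}
Use the variable $y=(x-x_0)/\rho$. The rescaled states $\bar z_t/\rho$ start from
an affine function of $y$ with bounded linear part. Their updates are
$z\mapsto\bar u_t(\rho z)/\rho$, whose derivatives of order $j\ge1$ are bounded
by $C_jb_t$, by \eqref{eq:split}.

Differentiate this recursion $j$ times. The $j$th derivative of the state is
multiplied by a matrix of norm at most $1+Cb_t$. The remaining terms are $b_t$
times bounded multiples of products of lower derivatives. Induction on $j$ and
Gronwall's inequality bound every $y$-derivative of positive order of
$\bar z_t/\rho$, uniformly in $m$ and $K$. The same argument, applied to the
backward recursion for $A_t$, bounds $A_t$ and all its $y$-derivatives. In
particular, $I_w(\bar g)$ is negligible by \eqref{eq:phase}.

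The $\vartheta$-H\"older seminorm of $D_x\bar z_t$ is at most $1+Cb_t$ times that
of $D_x\bar z_{t-1}$, plus $Cb_t$. It is therefore also uniformly bounded.

\noindent\textbf{Step 3: Low frequencies do not contribute.}
Fix $t$ and $S$, and write $\phi=\phi_{t,S}$ and
$\widetilde u=\widetilde u_{t,S}$. Let $P$ be a trigonometric polynomial of
degree at most $c_0K$ with $\|P\|_\infty\le Cb_t$. Then $I_w(A_tP(\phi))$ is a
sum of $O(K^k)$ integrals of the form \eqref{eq:phase}, with coefficients
$O(b_t)$, $\Lambda=K^\eta$ and
\[
 \Theta(y)=(\xi/K)\cdot\phi(x_0+\rho y)/\rho-w\cdot y,\qquad
 \|\xi\|_\infty\le c_0K .
\]
For a small constant $c_0$, we have $|\nabla\Theta|\ge1/8-Cc_0\ge1/16$. Step~2
bounds the higher derivatives. Thus $I_w(A_tP(\phi))$ is $b_t$ times a negligible
quantity.

If layer $t$ is not wide, this applies to $P=\widetilde u$. If it is wide, take
$P=V_{c_0K}\widetilde u$. Since $\|\widetilde u-P\|_\infty\le Cb_tK^{-s}$, we
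obtain
\begin{equation}\label{eq:aligned}
 |I_w(G_{t,S})|\le Cb_tK^{-s}.
\end{equation}

\noindent\textbf{Step 4: A wide term sees one hyperplane.}
Since $\phi$ maps $\R^{k+1}$ to $\R^k$, there is a unit vector $\nu=\nu_{t,S}$ in
the kernel of $D\phi(x_0)$. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the
affine Taylor polynomial of $\phi$ at $x_0$. By Step~2,
$\phi_1=O(\rho^{1+\vartheta})$ in the window, and all its $y$-derivatives are
bounded. Taylor's theorem and \eqref{eq:split} give
\[
 G_{t,S}=\sum_{|\alpha|\le\us}\frac{\phi_1^\alpha}{\alpha!}\,
 A_t\,\partial^\alpha\widetilde u(\phi_0)+O(b_t\rho^{s(1+\vartheta)}).
\]
The factor $\partial^\alpha\widetilde u(\phi_0)$ is $O(b_t)$ and is constant on
every line parallel to $\nu$. The other factors have bounded $y$-derivatives of
all orders. Integrate first along these lines, by parts. Each term of the sum
contributes $O\{b_t(K^\eta|\nu\cdot w|)^{-N}\}$ to $I_w$, for every $N$. If
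$|\nu\cdot w|\ge K^{-\eta'}$, this is $b_t$ times a negligible quantity, and so
\begin{equation}\label{eq:misaligned}
 |I_w(G_{t,S})|\le Cb_tK^{-s-\eta}.
\end{equation}
Insert Step~3, \eqref{eq:aligned} and \eqref{eq:misaligned} into
\eqref{eq:linear}, and use $\sum_tb_t\le R$.
\end{proof}

\subsection{The looped target and proof of Theorem~\ref{thm:depth}}
\label{app:target}

Fix a smooth function $\iota$ of period one with $\iota(u)=u$ on $[0,1/2]$. Take
$E(x)=(x_1,\ldots,x_{k+1},0,\ldots,0)/8$, $O(z)=z_{k+2}$, and the shared field
\begin{equation}\label{eq:teacher}
 v(z)=\kappa\sum_{i=1}^k\iota(z_{i+1})\,\be_i
 +\kappa K^{-s}\cos(2\pi Kz_1)\,\be_{k+2}.
\end{equation}
Each summand depends on one coordinate. Choose the constant $\kappa\le1$ so small
that $\|v\|_s\le H/2$ for every integer $K\ge1$, and so that the last summand
alone also has norm at most $H/2$.

The first $k+1$ state coordinates stay in $[0,e^\kappa/8]\subseteq[0,1/2]$, where
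their dynamics is linear. After $t$ iterations, the first coordinate is
$w_t\cdot x$, where
\[
 w_t=\frac18\Bigl(\binom ti(\kappa/T)^i\Bigr)_{i=0}^k,\qquad1/8\le|w_t|\le1 .
\]
The loop therefore computes
\[
 f_{K,T}(x)=\frac{\kappa K^{-s}}T\sum_{t=0}^{T-1}\cos(2\pi Kw_t\cdot x).
\]
The coordinate $z_{k+1}=x_{k+1}/8$ never changes. For any integer $K''\ge1$,
adding $\kappa(K'')^{-s}\cos(2\pi K''z_{k+1})\be_{k+2}$ to the field adds
$\kappa(K'')^{-s}\cos(2\pi K''x_{k+1}/8)$ to the output and keeps the norm at
most $H$. The same holds if we start from the zero field. This gives the targets
used for Theorem~\ref{thm:budget}.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
\noindent\textbf{Step 1: The frequencies are separated.}
The second coordinates of $w_0,\ldots,w_{T-1}$ are separated by $\kappa/(8T)$, and
$K/T\to\infty$. Inequality \eqref{eq:ingham}, applied in $x_2$, gives
$\|f_{K,T}\|_2^2\lesssim K^{-2s}/T$.

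Moreover, $K^\eta|w_j-w_{j'}|\ge cK^{\eta-\gamma}$ for $j\ne j'$, and
$|w_j+w_{j'}|\ge1/4$ for all $j,j'$. The Fourier transform of $W$ decays faster
than any power. Hence, in every window,
\begin{equation}\label{eq:signal}
 |I_{w_j}(f_{K,T})|\ge\frac{\kappa K^{-s}}{3T},\qquad0\le j<T,
\end{equation}
for large $K$. For the same reason, the Gram matrix of the functions
$W(y)\chi(K^\eta w_j\cdot y)$ has negligible off-diagonal entries. Its operator
norm is bounded, so every square-integrable $F$ satisfies
\begin{equation}\label{eq:bessel}
 \sum_j|I_{w_j}(F)|^2\le C\int_{[0,1]^{k+1}}|F(x_0+\rho y)|^2\,dy .
\end{equation}

\noindent\textbf{Step 2: A hyperplane is near at most $k$ frequencies.}
Let $\nu=(\nu_0,\ldots,\nu_k)$ be a unit vector. Then $\nu\cdot w_j=P(j/T)$, where
\[
 P(u)=\frac18\sum_{i=0}^k\frac{\nu_i\kappa^i}{i!}\prod_{l=0}^{i-1}(u-l/T).
\]
The coefficients of $P$ are obtained from $\nu$ by a triangular matrix with
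bounded inverse, so one of them has modulus at least $c$. If
$|P(j/T)|<K^{-\eta'}$ for $k+1$ distinct indices $j$, Lagrange interpolation would
bound all the coefficients by $CT^kK^{-\eta'}\le CK^{k\gamma-\eta'}$. This tends
to zero. For large $K$, therefore, $|\nu\cdot w_j|<K^{-\eta'}$ for at most $k$
indices $j$.

\noindent\textbf{Step 3: Half of the frequencies are missed.}
Fix a window, take the vectors $\nu_{t,S}$ from Lemma~\ref{lem:local}, and put
\[
 B_j=\sum_{t\ \mathrm{wide}}\ \sum_Sb_t\,
 \mathbf 1\bigl(|\nu_{t,S}\cdot w_j|<K^{-\eta'}\bigr),\qquad
 C_0=k\binom qk .
\]
By Step~2, each wide layer contributes at most $C_0$ nonzero terms to
$\sum_jB_j$. Suppose that $c_1\le1/(2C_0)$. If there are at most $c_1T$ wide
layers, then $B_j=0$ for at least $T/2$ indices. If the norms of the wide layers
sum to at most $c_1$, then $\sum_jB_j\le C_0c_1$. In either case, at least $T/2$
indices satisfy $B_j\le2C_0c_1/T$.

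Since $TK^{-\eta}\to0$, we can choose $c_1$ small and $K_0$ large so that
Lemma~\ref{lem:local} gives $|I_{w_j}(g)|\le\kappa K^{-s}/(6T)$ for these
indices. By \eqref{eq:signal} and \eqref{eq:bessel}, the mean of
$(f_{K,T}-g)^2$ over the window is at least
\[
 c\,\frac T2\Bigl(\frac{\kappa K^{-s}}{6T}\Bigr)^2\gtrsim\frac{K^{-2s}}T .
\]
The unit cube contains $\lfloor1/\rho\rfloor^{k+1}$ windows with disjoint
interiors, and their total volume is bounded below. Summing over them and
integrating over $x_{k+2},\ldots,x_d$ proves the theorem.
\end{proof}

\end{document}
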